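# CONVERGENCE OF THE MM ALGORITHM FOR GENERALIZED FERMAT–TORRICELLI PROBLEMS WITH INTERSECTING CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the majorization-minimization (MM) algorithm of Nam, An, Rector, and Sun for minimizing a sum of generalized distances to convex target sets over a convex constraint set in $\mathbb R^n$. Their theorem on convergence of the iterates requires strictly convex targets that do not meet the constraint set. We remove both requirements for uniformly smooth and round dynamics, a class that includes the Euclidean ball and all dynamics with $C^2$ boundary of positive curvature. Suppose that the sets are closed, one of them is bounded, and the subproblems are solved exactly. Then the projections of the iterates onto the targets always converge. The iterates converge too if no line meets all the targets, or if the dynamic is symmetric and the number of targets is odd. The limit need not be optimal, but it is optimal whenever the distances from the iterates to the union of the targets are not summable.

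**Key words.** MM principle, generalized Fermat–Torricelli problem, alternating minimization, generalized projection, convergence of iterates

**AMS subject classifications.** 49J52, 65K05, 90B85, 90C25

## 1. Introduction.

Fermat asked for a point whose total distance to some given points is least. In location models the given points are often replaced by regions, and travel cost may depend on direction. Let the *dynamic* $F\subset\mathbb R^n$ be a compact convex set with $0\in\operatorname{int}F$, and put

$$\sigma(\xi):=\max_{v\in F}\langle v,\xi\rangle,\qquad d_F(x;\Theta):=\inf_{y\in\Theta}\sigma(x-y).$$

The set of points attaining the infimum is the *generalized projection* $\pi_F(x;\Theta)$. Throughout, the *constraint set* $\Omega$ and the *target sets* $\Omega_1,\dots,\Omega_m$ are nonempty, closed, and convex, and at least one of these sets is bounded. The *generalized Fermat–Torricelli problem* is

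$$\text{minimize } T(x):=\sum_{i=1}^m d_F(x;\Omega_i)\ \text{ subject to } x\in\Omega. \tag{1}$$

The MM algorithm of Nam, An, Rector, and Sun [12, Algorithm 3] reduces (1) to a sequence of problems for points. Starting from $x_0\in\Omega$, it chooses

$$y_{k,i}\in\pi_F(x_k;\Omega_i),\qquad x_{k+1}\in\arg\min\Big\{\sum_{i=1}^m\sigma(x-y_{k,i})\ \Big|\ x\in\Omega\Big\}. \tag{2}$$

We call any sequence satisfying (2) an *MM sequence*. The convergence theorem [12, Theorem 4.9] concerns normally smooth and round dynamics, assumes a bounded target, and uses three conditions:

- **(A)** $\Omega$ meets no target set.
- **(B)** No line through two distinct points of $\Omega$ meets all the target sets.
- **(C)** Every target set is strictly convex.

Under (A) and (B), subsequential limits are optimal. If (C) holds too, the solution is unique, and so the sequence converges. Condition (A) excludes the unconstrained problem, and (C) excludes the squares and cubes in the numerical examples of [12].

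For the Euclidean norm and $m=1$, scheme (2) is the method of alternating projections, whose convergence is due to Cheney and Goldstein [7]. Chi and Lange [8] studied a Weiszfeld-type variant of (2). They smooth the objective when (A) fails, and they remark that the iterates might cycle when the solution is not unique. Censor and Reem [6] recently treated a related algorithm for squared distances, again assuming (A) and (C).

Scheme (2) is also a two-block minimization method. For smooth coupling functions, such methods have stationary cluster points [10] and, in the convex case, an $O(1/k)$ rate [2]. Convergence of the iterates is usually obtained from a Kurdyka–Łojasiewicz inequality [1] or from self-contractedness [3]. It can fail for smooth convex functions [5].

Our main result, Theorem 4.5, concerns uniformly smooth and round dynamics (Definition 2.1). It shows that the projections $y_{k,i}$ converge without any of (A), (B), and (C), and that the iterates converge under (B) alone. The sets may overlap or touch, and no regularity of their boundaries is needed. The theorem also gives a criterion for optimality of the limit. For the remaining dynamics covered by [12, Theorem 4.9], such as $\ell_p$ balls with $1<p<\infty$ and $p\ne2$, we prove only Proposition 4.1, which extends the statement about subsequential limits.

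The main difficulty is the removal of (A). Near a target, the curvature of the majorant is unbounded across the normal direction, while the iterate can move along that direction at little or no cost. A convergent MM sequence can even have infinite length (Example 5.1). We therefore bound a weighted length that discounts this motion, and we show that it still controls the projections.

Section 2 collects two tools. Section 3 studies how projections vary along a path. Section 4 proves the convergence theorem, and section 5 gives examples that mark its limits.

We write $\|\cdot\|$ for the Euclidean norm, $d(\cdot;\cdot)$ for the Euclidean distance, and $\hat\xi:=\xi/\|\xi\|$. We abbreviate $d_i:=d_F(\cdot;\Omega_i)$ and $\rho:=\min_i d_i$, and we denote the optimal value of (1) by $T^*$. The notations $a\lesssim b$ and $a=O(b)$ mean $a\le Cb$ and $|a|\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. These constants depend only on $F$ and $m$ in Propositions 2.2 and 3.1. In section 4 they may also depend on the sets and on the MM sequence, but never on an iteration index.

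## 2. Uniformly smooth and round dynamics and a trace inequality.

We have $\sigma\asymp\|\cdot\|$, and $d_i$ is convex and Lipschitz. By [12, Proposition 4.3(ii)],

$$\partial d_i(x)=\partial\sigma(x-y)\cap N(y;\Omega_i)\subset F\quad\text{for } y\in\pi_F(x;\Omega_i), \tag{3}$$

where $N$ denotes the normal cone. For $v\in F$ put $\beta(\xi,v):=\sigma(\xi)-\langle v,\xi\rangle\ge0$. Then $v\in\partial\sigma(\xi)$ exactly when $\beta(\xi,v)=0$.

**Definition 2.1.** *The dynamic $F$ is* uniformly smooth and round *if $\sigma$ is differentiable away from $0$ and, for some $\kappa>0$, its gradient $g$ satisfies*

$$\|g(w)-v\|^2\le\kappa\langle g(w)-v,w\rangle,\qquad \|w-w'\|\le\kappa\|g(w)-g(w')\|$$

*for all unit vectors $w,w'$ and all $v\in F$.*

The first inequality says that $F$ lies in a ball of radius $\kappa/2$ tangent to it at any prescribed boundary point. The second says that the outer unit normal is Lipschitz. Both hold if $\operatorname{bd}F$ is $C^2$ with positive principal curvatures; see Blaschke's rolling theorem in [13, section 3.2]. We do not assume that $F$ is symmetric.

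**Proposition 2.2.** *Let $F$ be uniformly smooth and round.*

(i) *For $\xi,\eta\ne0$ and $v\in F$,*

$$\|g(\xi)-g(\eta)\|\asymp\|\hat\xi-\hat\eta\|,\qquad \|\xi\|\,\|g(\xi)-v\|^2\lesssim\beta(\xi,v),\qquad \beta(\xi,g(\eta))\asymp\|\xi\|\,\|\hat\xi-\hat\eta\|^2 .$$

(ii) *The mapping $\pi_i:=\pi_F(\cdot;\Omega_i)$ is single-valued and Lipschitz. It is constant on each ray $\pi_i(x)+\mathbb R_+(x-\pi_i(x))$.*

*Proof.* (i) The middle estimate restates the definition. Adding two instances of it gives

$$2\kappa^{-1}\|g(w)-g(w')\|^2\le\beta(w,g(w'))+\beta(w',g(w))=\langle g(w)-g(w'),w-w'\rangle .$$

Hence $g$ is Lipschitz on the unit sphere, and the other two estimates follow.

(ii) We use the standard duality mapping argument. The mapping $J:=\sigma g$, with $J(0):=0$, is Lipschitz. For nonzero $\xi,\eta$ with $\sigma(\eta)\le\sigma(\xi)$, we have

$$\xi-\eta=\Big(1-\frac{\sigma(\eta)}{\sigma(\xi)}\Big)\xi+O\big(\|\eta\|\,\|\hat\xi-\hat\eta\|\big). \tag{4}$$

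Together with (i), this yields

$$\langle J(\xi)-J(\eta),\xi-\eta\rangle=(\sigma(\xi)-\sigma(\eta))^2+\sigma(\xi)\beta(\eta,g(\xi))+\sigma(\eta)\beta(\xi,g(\eta))\gtrsim\|\xi-\eta\|^2 .$$

The resulting inequality extends to zero vectors by continuity. A point $y\in\Omega_i$ is a projection of $x$ exactly when $J(x-y)\in N(y;\Omega_i)$, which gives the assertion about rays. If $y,y'$ are projections of $x,x'$, and $\xi=x-y$, $\eta=x'-y'$, monotonicity of the normal cone gives

$$\|\xi-\eta\|^2\lesssim\langle J(\xi)-J(\eta),x-x'\rangle\lesssim\|\xi-\eta\|\,\|x-x'\|.$$

This proves uniqueness and the Lipschitz property. ∎

The second tool is elementary. The potential in its proof is adapted from the mean width argument of Manselli and Pucci [11] and of Daniilidis, David, Durand-Cartagena, and Lemenant [9].

**Lemma 2.3.** *For each integer $\nu\ge0$ and each $\varepsilon>0$, there is $C(\nu,\varepsilon)\ge1$ with the following property. Let*

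$$A_{kl}=\alpha_k+\gamma_l+\langle a_k,z_l\rangle,\qquad 1\le k,l\le N,$$

*where $a_k,z_l\in\mathbb R^\nu$ and $\|a_k\|\le1$. Suppose that $A_{kl}\le0$ for $k<l$ and that all entries are at most $M\ge0$. Then*

$$\sum_kA_{kk}\le C(\nu,\varepsilon)M+\varepsilon L,\qquad L:=\sum_{k<N}\|z_{k+1}-z_k\|.$$

*Proof.* For $\nu=0$, the trace equals $A_{N1}+\sum_{k<N}A_{k,k+1}\le M$. Let $\nu\ge1$, and put $C':=C(\nu-1,\varepsilon/3)$ and $R:=3C'/\varepsilon$. Deleting indices does not increase $L$, so we may assume that all $A_{kk}\ge0$. For an interval $I$ of indices, let $t_I$, $M_I$, and $L_I$ be the trace, the largest entry, and the length associated with the block $I\times I$.

Suppose that $|\langle a_k,e\rangle-c|\le\omega$ for all $k\in I$, where $e$ is a unit vector and $c\in\mathbb R$. Let $\lambda_k:=L_{[1,k]}$. The matrix

$$A_{kl}-(\langle a_k,e\rangle-c)\langle e,z_l-z_k\rangle-\omega(\lambda_l-\lambda_k),\qquad k,l\in I,$$

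has the required form, with the vectors replaced by their orthogonal projections onto $e^\perp$. It has trace $t_I$, is nonpositive above the diagonal, and has entries at most $M_I+2\omega L_I$. By induction,

$$t_I\le C'(M_I+2\omega L_I)+\varepsilon L_I/3. \tag{5}$$

We can always take $\omega=1$. Call $I$ *flat* if we can take $\omega=\omega_0:=\varepsilon/(6C')$.

Partition the indices into consecutive intervals as follows. An interval starting at $p$ ends at the first $q$ with $L_{[p,q+1]}>RM_{[p,q]}$, or at $N$ if there is no such $q$. Then

$$L_I\le RM_I,\qquad \sum_IM_I\le M+L/R.$$

By (5), the flat intervals contribute at most $C'M+\varepsilon L$ to the trace. Each other interval contributes at most a constant times $M_I$. It remains to bound the sum of these $M_I$ by a constant times $M$.

Define convex functions

$$\Phi_p(a):=\max_l\big(\gamma_l+\langle a,z_l\rangle-M\mathbf 1_{\{l<p\}}\big),\qquad 1\le p\le N+1.$$

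They are nonincreasing in $p$, and $\Phi_1-\Phi_{N+1}=M$. Let $I=[p,q]$ be nonflat, and choose $k',l'\in I$ with $M_I=A_{k'l'}$. The convex function $G(a):=\Phi_{q+1}(a)-\gamma_{l'}-\langle a,z_{l'}\rangle$ satisfies $\Phi_p-\Phi_{q+1}\ge-G$. For $k\in I$ we have $\Phi_{q+1}(a_k)\le-\alpha_k$, so $G(a_k)\le-A_{kl'}$. In particular, $G(a_{k'})\le-M_I$. Moreover,

$$A_{kl'}=A_{kk}+A_{k'l'}-A_{k'k}+\langle a_k-a_{k'},z_{l'}-z_k\rangle\ge-2L_I\ge-2RM_I .$$

With $t:=1/(2+4R)$, convexity gives $G\le-M_I/2$ on the set $(1-t)a_{k'}+t\operatorname{conv}\{a_k\mid k\in I\}$.

Since $I$ is not flat, we can select $\nu+1$ of the $a_k$, each after the first at distance more than $\omega_0$ from the affine hull of its predecessors. The preceding set therefore has volume at least $(t\omega_0)^\nu/\nu!$. Thus the integral of $\Phi_p-\Phi_{q+1}$ over the unit ball is at least a positive constant times $M_I$. Summing over the nonflat intervals gives the required bound. ∎

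## 3. Generalized projections along a path.

Let $F$ be uniformly smooth and round, and let $x:[a,b]\to\mathbb R^n$ be Lipschitz. Along this path put

$$y_i(t):=\pi_i(x(t)),\qquad \xi_i(t):=x(t)-y_i(t),\qquad q_i(t):=d(\dot x(t);\mathbb R\xi_i(t)).$$

Thus $q_i$ is the speed across the normal direction of the $i$th target. Proposition 2.2(ii) shows that, almost everywhere,

$$\|\dot y_i\|\lesssim q_i,\qquad \|\xi_i\|\,\Big\|\frac{d}{dt}\hat\xi_i\Big\|=d(\dot x-\dot y_i;\mathbb R\xi_i)\lesssim q_i, \tag{6}$$

where the second estimate applies when $\xi_i\ne0$.

The next result assumes good control of $q_j$ only while the $j$th target is among the nearest. It nevertheless bounds the displacement of $y_j$ between any two such times.

**Proposition 3.1.** *Let $c\ge0$ be integrable. Suppose that, for all $i$ and all $\Lambda\ge1$, we have $q_i\le\Lambda c$ almost everywhere on $\{t\mid d_i(x(t))\le\Lambda\rho(x(t))\}$. If $d_j\le\Lambda\rho$ at both $x(a)$ and $x(b)$, then*

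$$\|y_j(b)-y_j(a)\|\le C_\Lambda\int_a^bc\,dt,$$

*where $C_\Lambda$ depends only on $F$, $m$, and $\Lambda$.*

*Proof.* We use induction on $m$. The case $m=1$ follows from (6). For $m>1$ it suffices to treat large $\Lambda$. We regard $d_i$ and $\rho$ as functions of $t$.

Outside the open set $U:=\{d_j>\Lambda\rho\}$, we have $\|\dot y_j\|\lesssim\Lambda c$. Since $y_j$ is absolutely continuous, it suffices to prove the estimate on each component of $U$. We may therefore assume that $d_j>\Lambda\rho$ on $(a,b)$, with equality at both ends. Then $\rho=\min_{i\ne j}d_i$ on $[a,b]$, so the induction hypothesis applies to the other targets. Put $S:=\int_a^b c\,dt$ and $\bar\rho:=\max\rho$.

For each $i\ne j$, induction with $\Lambda=1$ places all points $x(t)$ with $d_i=\rho$ in one ball of radius $O(\bar\rho+S)$. The path is connected, so its diameter is $O(\bar\rho+S)$. If $\bar\rho\le S$, the Lipschitz property of $\pi_j$ finishes the argument.

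Otherwise every $d_i$ oscillates by at most $K\bar\rho$, where $K$ is independent of $\Lambda$. Choose $i\ne j$ with $d_i=\rho$ at $a$. For $\Lambda$ large we obtain, on $[a,b]$,

$$\tfrac12\Lambda\bar\rho\le d_j\le2\Lambda\bar\rho,\qquad d_i\le(K+1)\bar\rho,\qquad \|\xi_i\|\le\|\xi_j\|.$$

In particular, $\rho\ge\bar\rho/2$ at both ends. From now on constants may depend on $\Lambda$. Induction gives

$$\|y_i(b)-y_i(a)\|\lesssim S. \tag{7}$$

If $\rho>\bar\rho/4$ throughout, then $q_j\le8\Lambda c$, and (6) gives the result. Otherwise let $a'$ be the first time at which $\rho=\bar\rho/4$. On $[a,a']$ we have $q_l\le8\Lambda c$ and $\|\xi_l\|\asymp\bar\rho$ for $l=i,j$. By (6), both $y_l$ and $\bar\rho\hat\xi_l$ vary by $O(S)$ there.

Thus $x(a')-x(a)$, whose norm is $\gtrsim\bar\rho$, lies within $O(S)$ of both lines $\mathbb R\xi_i(a)$ and $\mathbb R\xi_j(a)$. The angle between the lines is therefore $O(S/\bar\rho)$, and $d(\xi_i(a);\mathbb R\xi_j(a))\lesssim S$. Since $\|\xi_i\|\le\|\xi_j\|$, the point $y_i(a)=y_j(a)+\xi_j(a)-\xi_i(a)$ lies within $O(S)$ of the ray $y_j(a)+\mathbb R_+\xi_j(a)$. Hence

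$$\|\pi_j(y_i(a))-y_j(a)\|\lesssim S.$$

Using the last time at which $\rho=\bar\rho/4$, we get the same estimate at $b$. These two estimates, (7), and the Lipschitz property of $\pi_j$ give the conclusion. ∎

## 4. The MM algorithm for problems involving sets.

Fix an MM sequence and an optimal solution $x^*$. The values $T(x_k)$ are nonincreasing and the sublevel sets of $T$ in $\Omega$ are compact, so all $x_k$ and $y_{k,i}$ lie in a bounded set.

We begin with a statement that needs no curvature bounds. Its argument is the usual one for two-block methods; compare [10].

**Proposition 4.1.** *Suppose that $\sigma$ is differentiable away from $0$. Every subsequential limit $\bar x$ of $\{x_k\}$ satisfies*

$$T(\bar x)-T^*\le\sum_{i:\ \bar x\in\Omega_i}\ \sup_{y\in\Omega_i}\sigma(y-\bar x).$$

*In particular, $\bar x$ is optimal if every target containing it is a singleton.*

*Proof.* Pass to a subsequence along which $x_k\to\bar x$ and $y_{k,i}\to\bar y_i\in\pi_F(\bar x;\Omega_i)$. For $z\in\Omega$ we have $T(x_{k+1})\le\sum_i\sigma(z-y_{k,i})$. In the limit, this shows that $\bar x$ minimizes $\sum_i\sigma(\cdot-\bar y_i)$ on $\Omega$. Choose $v_i\in\partial\sigma(\bar x-\bar y_i)$ with $\langle\sum_iv_i,x^*-\bar x\rangle\ge0$.

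If $\bar x\notin\Omega_i$, then (3) gives $d_i(x^*)\ge d_i(\bar x)+\langle v_i,x^*-\bar x\rangle$. If $\bar x\in\Omega_i$ and $y\in\pi_F(x^*;\Omega_i)$, then

$$d_i(x^*)\ge\langle v_i,x^*-y\rangle\ge\langle v_i,x^*-\bar x\rangle-\sigma(y-\bar x).$$

Summing over $i$ proves the claim. ∎

For the rest of this section, $F$ is uniformly smooth and round. Put

$$E_k:=T(x_k)-T^*,\qquad \delta_k:=E_k-E_{k+1},\qquad p_k:=x_{k+1}-x_k,$$

$$\xi_{k,i}:=x_k-y_{k,i},\qquad \eta_{k,i}:=x_{k+1}-y_{k,i},\qquad R_{k,i}:=\max\{\sigma(\xi_{k,i}),\sigma(\eta_{k,i})\},\qquad r_k:=\min_iR_{k,i}.$$

Then $\|p_k\|\lesssim r_k$, and $\rho\le r_k$ on $[x_k,x_{k+1}]$. The weighted length mentioned in the introduction is built from

$$s_k:=\sqrt{r_k\delta_k},\qquad s_{k,l}:=s_k+\dots+s_{l-1}.$$

We omit the index $k$ when discussing a single step.

Optimality of $x_{k+1}$ provides $v_i\in\partial\sigma(\eta_i)$ with $\langle\sum_iv_i,z-x_{k+1}\rangle\ge0$ for all $z\in\Omega$. Direct calculation gives

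$$\delta=\sum_i\beta(\xi_i,v_i)+\Big\langle\sum_iv_i,x_k-x_{k+1}\Big\rangle+\sum_i\big(\sigma(\eta_i)-d_i(x_{k+1})\big).$$

All terms are nonnegative. Consequently,

$$\beta(\xi_i,v_i)\le\delta,\qquad 0\le\sigma(\eta_i)-d_i(x_{k+1})\le\delta,\qquad \|\xi_i\|\theta_i^2\lesssim\delta, \tag{8}$$

where $\theta_i:=\|\hat\xi_i-\hat\eta_i\|$ if both vectors are nonzero, and $\theta_i:=0$ otherwise.

When $r>0$, we define $\zeta_i$ and $u_i$ as follows. If $\sigma(\eta_i)\le2\sigma(\xi_i)$, let $\zeta_i:=\xi_i$ and $u_i:=g(\xi_i)$. Otherwise let $\zeta_i:=\eta_i$ and choose any $u_i\in\partial d_i(x_{k+1})$. In either case $\|\zeta_i\|\asymp R_i$.

**Lemma 4.2.** *If $r>0$, then*

$$|\langle v_i-u_i,\zeta_i\rangle|\le\delta,\qquad R_i\|v_i-u_i\|^2\lesssim\delta,\qquad d(p;\mathbb R\zeta_i)^2\lesssim R_i\delta, \tag{9}$$

*and there is a constant $C_0\ge1$ such that*

$$T(z)\ge T(x_k)-C_0\delta-\Big\langle\sum_i(v_i-u_i),z-x_k\Big\rangle\quad\text{for all } z\in\Omega. \tag{10}$$

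*For every $k$ we have $r_kE_k\lesssim s_k$.*

*Proof.* In the first case of the definition, $\langle u_i-v_i,\zeta_i\rangle=\beta(\xi_i,v_i)\le\delta$. In the second case, the subgradient inequality at $y_{k,i}$ gives $\langle u_i,\eta_i\rangle\ge d_i(x_{k+1})$. Hence $\langle v_i-u_i,\zeta_i\rangle=\beta(\eta_i,u_i)\le\delta$. Proposition 2.2(i) now gives the second estimate in (9). In both cases $d(p;\mathbb R\zeta_i)\lesssim\|\xi_i\|\theta_i$, which gives the third.

We claim that

$$d_i(z)\ge d_i(x_{k+1})+\langle u_i,z-x_{k+1}\rangle-O(\delta).$$

This is immediate in the second case. In the first case,

$$d_i(z)\ge\langle u_i,z-y_{k,i}\rangle=\sigma(\eta_i)-\beta(\eta_i,u_i)+\langle u_i,z-x_{k+1}\rangle,$$

and $\beta(\eta_i,u_i)\lesssim\|\xi_i\|\theta_i^2\lesssim\delta$. Summing and using the optimality condition, we get (10) with $x_{k+1}$ in place of $x_k$. Decomposing $p$ along and across $\zeta_i$, and using (9) and $\|p\|\lesssim\|\zeta_i\|$, shows that $|\langle v_i-u_i,p\rangle|\lesssim\delta$. This proves (10).

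Taking $z=x^*$ gives $E_k\lesssim\delta+\sqrt{\delta/r}$, so $rE_k\lesssim s^2+s\lesssim s$. The last assertion is trivial when $r=0$. ∎

Let $x(t)$, $t\ge0$, be the piecewise affine path with $x(k)=x_k$.

**Lemma 4.3.** *If $k\le t\le t'\le l$, and $d_j\le\Lambda\rho$ at both $x(t)$ and $x(t')$, then*

$$\|\pi_j(x(t'))-\pi_j(x(t))\|\le C_\Lambda s_{k,l}.$$

*Proof.* We first show that

$$\int_k^{k+1}q_i^2\,dt\lesssim R_{k,i}\delta_k. \tag{11}$$

Assume $p\ne0$. Label $\xi_{k,i},\eta_{k,i}$ as $\chi,\chi'$ so that $\sigma(\chi)\ge\sigma(\chi')$, and choose the sign for which $\chi-\chi'=\pm p$. Almost everywhere,

$$q_i^2\lesssim\|p\|\Big(\sigma(\pm p)\mp\frac{d}{dt}d_i(x(t))\Big).$$

Indeed, where $d_i>0$ the bracket equals $\beta(\pm p,g(\xi_i(t)))$, and Proposition 2.2(i) applies. Where $d_i=0$, the derivative vanishes almost everywhere. Integrating and using (8), we get

$$\int_k^{k+1}q_i^2\,dt\lesssim\|p\|\big(\sigma(\chi-\chi')+\sigma(\chi')-\sigma(\chi)+\delta\big)=\|p\|\big(\beta(\chi-\chi',g(\chi))+\beta(\chi',g(\chi))+\delta\big).$$

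Both $\beta$ terms vanish if $\chi'=0$. Otherwise the second is $O(\|\chi'\|\theta_i^2)=O(\delta)$. By (4), the vector $\chi-\chi'$ lies within $O(\|\chi'\|\theta_i)$ of the ray $\mathbb R_+\chi$. Hence

$$\|p\|\,\beta(\chi-\chi',g(\chi))\lesssim\|\chi'\|^2\theta_i^2\lesssim R_i\delta.$$

Since $\|p\|\lesssim R_i$, this proves (11).

On $[k,k+1]$ put $c:=C\sum_i(r_k/R_{k,i})^{1/2}q_i$ if $r_k>0$. If $r_k=0$, then $p_k=0$, and we put $c:=0$. By (11), $\int_k^{k+1}c\,dt\lesssim s_k$. If $d_i\le\Lambda\rho$ at a point $x(t)$ of this segment, then

$$R_{k,i}\le d_i(x(t))+O(\|p_k\|)\lesssim\Lambda r_k.$$

For a suitable fixed $C$, we therefore have $q_i\le\Lambda c$ there. Proposition 3.1 applies. ∎

The following estimate is the core of the paper.

**Proposition 4.4.** *Every MM sequence satisfies $\sum_ks_k<\infty$.*

*Proof.* **Step 1: Reductions.** The claim is trivial if some $E_k=0$. If $\inf E_k>0$, Lemma 4.2 gives $r_k\lesssim s_k$, and hence $s_k\lesssim\delta_k$, which is summable. So assume that $0<E_k\to0$. A step with $\delta_k=0$ has $r_k=0$ by Lemma 4.2, and hence $x_{k+1}=x_k$. After deleting such steps, we have $r_k,\delta_k>0$ for all $k$.

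Call $k$ *fast* if $\delta_k>E_k/(4C_0)$, and *slow* otherwise. The errors decrease geometrically along the fast indices. Since $s_k\lesssim\sqrt{E_k}$, these indices have a finite total contribution. Put

$$a_k:=\sqrt{r_k/\delta_k}\,\sum_i(v_{k,i}-u_{k,i}),\qquad h_k:=\frac{s_kE_k}{4\delta_k},\qquad \tau_k:=E_k^{1/4}.$$

By (9), $a_k$ is bounded. Call a pair $(k,l)$ *separated* if $E_l\le E_k/2$. By (10),

$$h_k\le\langle a_k,x_l-x_k\rangle\quad\text{if $k$ is slow and $(k,l)$ is separated.} \tag{12}$$

Using $x^*$ in place of $x_l$ shows that $h_k\lesssim1$ for slow $k$.

We fix a sufficiently large $k_0$ and bound $S:=s_{k_0,N}$ independently of $N$. All indices below lie in $[k_0,N]$. For $\mathcal K\subset[k_0,N)$, write $S(\mathcal K):=\sum_{k\in\mathcal K}s_k$.

Call $k$ *near* if $r_k\le\tau_k$, and *distant* otherwise. If only finitely many indices are distant, choose $k_0$ beyond them and skip Steps 2 and 3.

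**Step 2: Limiting normal directions.** Choose $u_i^*\in\partial d_i(x^*)$ with $\langle\sum_iu_i^*,z-x^*\rangle\ge0$ on $\Omega$, and define

$$\ell_i(x):=d_i(x^*)+\langle u_i^*,x-x^*\rangle.$$

Then $\ell_i\le d_i$, and $\sum_i\ell_i\ge T^*$ on $\Omega$. Thus $0\le d_i(x_k)-\ell_i(x_k)\le E_k$. Since $\ell_i(y_{k,i})\le0$, it follows from this and (8) that

$$\beta(\xi_{k,i},u_i^*)\le E_k,\qquad \beta(\eta_{k,i},u_i^*)\le\delta_k+E_{k+1}=E_k .$$

By Proposition 2.2(i), $g(\zeta_{k,i})\to u_i^*$ along the distant indices. Hence $u_i^*=g(w_i)$ for some $w_i$ with $\sigma(w_i)=1$. The same proposition now gives, for all $k$,

$$d(\xi_{k,i};\mathbb Rw_i)\lesssim\sqrt{E_k},\qquad \|\hat\zeta_{k,i}-\hat w_i\|\lesssim\sqrt{E_k/r_k}. \tag{13}$$

For distant $k$, the last quantity is $O(\tau_k)$.

Write $i\parallel j$ if $\mathbb Rw_i=\mathbb Rw_j$, and put $P_jx:=x-\langle u_j^*,x\rangle w_j$. Since $P_jw_j=0$, Lemma 4.3 and (13) give

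$$\|P_j(x_l-x_k)\|\lesssim s_{k,l}+\tau_k\quad\text{if $k<l$ and $d_j\le2\rho$ at $x_k$ and $x_l$.} \tag{14}$$

To each distant $k$ we attach an index $j=j(k)$. If all $w_i$ are parallel, take any $j$ with $d_j(x_k)=\rho(x_k)$. Otherwise $j$ is specified in Step 3. Put

$$b_k:=\sqrt{r_k/\delta_k}\sum_{i\nparallel j}\langle v_{k,i}-u_{k,i},w_j\rangle .$$

For $i\parallel j$, estimates (9) and (13) give $|\langle v_{k,i}-u_{k,i},w_j\rangle|\lesssim\sqrt{\delta_kE_k}/r_k$. Therefore $\langle a_k,w_j\rangle=b_k+O(\tau_k)$. For slow distant $k$ and separated $(k,l)$, inequality (12) becomes

$$h_k\le\langle a_k,P_j(x_l-x_k)\rangle+b_k\big(\ell_j(x_l)-\ell_j(x_k)\big)+O(\tau_k). \tag{15}$$

**Step 3: A coordinate for the normal motion.** In this step we assume that the $w_i$ are not all parallel. For distant $k$ and $i\nparallel j$, the lines $\mathbb R\zeta_{k,i}$ and $\mathbb R\zeta_{k,j}$ form an angle bounded away from zero. Thus (9) gives

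$$\|p_k\|\lesssim\sqrt{\delta_k\max\{R_{k,i},R_{k,j}\}}\lesssim\tau_k^2 . \tag{16}$$

On the other hand, $R_{k,i}>\tau_k$ for every $i$. As $k_0$ is large, the four numbers $R_{k,i}$, $d_i(x_k)$, $\ell_i(x_k)$, and $\ell_i(x_{k+1})$ are positive and within a factor $2$ of one another. In particular, $\zeta_{k,i}=\xi_{k,i}$, $u_{k,i}=g(\xi_{k,i})$, and $v_{k,i}=g(\eta_{k,i})$.

For each equivalence class $G$ of $\parallel$, consider $\min_{i\in G}\ell_i(x)$. Let $\rho_1(x)\le\rho_2(x)$ be the two smallest of these numbers. Both functions are Lipschitz. Define

$$\psi(x):=\rho_1(x)^{3/2}\rho_2(x)^{-1/2}\ \text{ if }\rho_1(x)>0,\qquad \psi(x):=0\ \text{ otherwise}.$$

Then $0\le\psi\le\rho$.

For distant $k$, choose $i\nparallel j$ with $\ell_j(x_k)=\rho_1(x_k)$ and $\ell_i(x_k)=\rho_2(x_k)$. Call $(j,i)$ the *type* of $k$, and put $\mu_k:=\rho_1(x_k)/\rho_2(x_k)\le1$. Note that $d_j(x_k)\le2\rho(x_k)$ and $r_k\asymp R_{k,j}\asymp\rho_1(x_k)$. Also, $R_{k,i'}\ge\rho_2(x_k)$ for all $i'\nparallel j$. We obtain

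$$|b_k|\lesssim\sqrt{\mu_k},\qquad \sqrt{\mu_k}\,\|p_k\|\lesssim s_k,\qquad \|P_jp_k\|\lesssim s_k. \tag{17}$$

The first estimate follows from (9) and the second from (16). For the third, (9), (13), and (16) give $\|P_jp_k\|\lesssim s_k+\sqrt{\delta_kE_k/r_k}$, and $\sqrt{E_k}\lesssim r_k$.

We have $\rho_1(x_{k+1})-\rho_1(x_k)\le\langle u_j^*,p_k\rangle$. The mean value theorem for $(A,B)\mapsto A^{3/2}B^{-1/2}$ therefore gives

$$\psi(x_{k+1})-\psi(x_k)\lesssim\sqrt{\mu_k}\,\big(\max\{\langle u_j^*,p_k\rangle,0\}+\mu_k\|p_k\|\big)\lesssim s_k. \tag{18}$$

We need the stronger estimate

$$\psi(x_{k+1})-\psi(x_k)\lesssim\sqrt{\mu_k}\,s_k\quad\text{if } b_k<0. \tag{19}$$

It follows from (17) and (18) when $\langle u_j^*,p_k\rangle\le0$. Otherwise choose $i'\nparallel j$ with $\langle v_{i'}-u_{i'},w_j\rangle<0$. Then $\theta_{i'}>0$, and

$$\|\xi_{i'}\|\theta_{i'}^2\lesssim\beta(\xi_{i'},v_{i'})+\beta(\eta_{i'},u_{i'})=\langle v_{i'}-u_{i'},p_k\rangle\le\langle v_{i'}-u_{i'},P_jp_k\rangle\lesssim\theta_{i'}s_k .$$

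Hence $p_k$ lies within $O(s_k)$ of $\mathbb R\xi_{i'}$. By (17), it also lies within $O(s_k)$ of $\mathbb Rw_j$. The angle between these lines is bounded below, so $\|p_k\|\lesssim s_k$. Now (18) gives (19).

Let $\mu\in(0,1)$ be a small parameter, to be chosen last. Implicit constants will not depend on it. Divide the slow distant indices in $[k_0,N)$ into

$$\mathcal K_+:=\{b_k\ge0\},\qquad \mathcal K_0:=\{b_k<0,\ \mu_k\ge\mu\},\qquad \mathcal K_-:=\{b_k<0,\ \mu_k<\mu\}.$$

Put $\Psi_k:=\max\{\psi(x_k),\tau_k\}$ and $V_l:=\sum_{k_0\le k<l}|\Psi_{k+1}-\Psi_k|$. Then

$$|\psi(x_l)-\psi(x_k)|\le V_l-V_k+\tau_k\quad\text{for } k<l. \tag{20}$$

At a near index, $\psi(x_{k+1})\le r_k\le\tau_k$, so $\Psi_{k+1}\le\Psi_k$. At a distant index, any increase of $\Psi_k$ is bounded by that of $\psi(x_k)$. The variation $V_N$ is at most $\Psi_{k_0}$ plus twice the sum of the increases. Thus (18) and (19) yield

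$$V_N\lesssim1+S(\mathcal K_+)+S(\mathcal K_0)+\sqrt\mu\,S\lesssim1+S. \tag{21}$$

In the cases where Step 3 does not apply, put $V_k:=0$.

**Step 4: A summation rule.** Let $\mathcal K\subset[k_0,N)$ consist of slow indices. Suppose that there are vectors $z_k,c_k\in\mathbb R^{n+1}$ of norm $O(1)$, nondecreasing numbers $\lambda_k\ge0$, and $K\ge1$ such that every separated pair in $\mathcal K$ satisfies

$$h_k\le\langle c_k,z_l-z_k\rangle+\lambda_l-\lambda_k+O(\tau_k),\qquad \|z_l-z_k\|\le K(s_{k,l}+V_l-V_k+\tau_k). \tag{22}$$

We claim that, for every $\varepsilon>0$,

$$S(\mathcal K)\le\varepsilon K(1+S)+C_\varepsilon(1+\lambda_N), \tag{23}$$

where $C_\varepsilon$ is independent of $N$, $K$, and $\mu$.

We select one index per dyadic level of the error, in the spirit of the talweg constructions in [4]. Group the indices of $\mathcal K$ by the integer $e$ for which $2^{-e-1}<E_k\le2^{-e}$. In each nonempty group select $k$ maximizing $s_k/\delta_k$. The decrements in the group sum to at most $2^{-e}<2E_k$, so the group contributes at most $8h_k$ to $S(\mathcal K)$.

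Keep either the even or the odd values of $e$, whichever give the larger sum of $h_k$. For the retained indices, every pair $k<l$ is separated, and

$$S(\mathcal K)\le16\sum h_k,\qquad \sum\tau_k\lesssim1.$$

On these indices consider

$$A_{kl}:=h_k-C\tau_k-\langle c_k,z_l-z_k\rangle-\lambda_l+\lambda_k .$$

For a suitable $C$, this matrix is nonpositive above the diagonal. Its entries are $O(1+\lambda_N)$. By (21) and (22), the polygon through the retained $z_k$ has length $O(K(1+S))$. Lemma 2.3, applied after dividing the matrix by a bound for $\|c_k\|$, gives (23).

**Step 5: Verification of (22).** We treat the classes in turn, taking $\lambda_k=0$ except in the last one. Each class is first split into at most $m^2$ subsets, as indicated.

*Slow near indices.* Split them according to a nearest target $j$ at $x_k$. Here $\|x_k-y_{k,j}\|\lesssim\tau_k$, so Lemma 4.3 gives $\|x_l-x_k\|\lesssim s_{k,l}+\tau_k$. By (12), we may take $z_k=x_k$, $c_k=a_k$, and $K=O(1)$.

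*Slow distant indices when all $w_i$ are parallel.* Split them according to $j(k)$. Since $b_k=0$, estimates (14) and (15) give (22) with $z_k=P_jx_k$, $c_k=a_k$, and $K=O(1)$.

For the remaining classes, split by type $(j,i)$. Write $\Delta f:=f(x_l)-f(x_k)$ for a function $f$, and put $D:=P_j(x_l-x_k)$. Then

$$\Delta\ell_i=\langle u_i^*,w_j\rangle\Delta\ell_j+\langle u_i^*,D\rangle. \tag{24}$$

The function $A^{3/2}B^{-1/2}$ is convex for $A,B>0$, being the perspective of $A^{3/2}$. Hence

$$\Delta\psi\ge\gamma_k\Delta\ell_j-\tfrac12\mu_k^{3/2}\langle u_i^*,D\rangle,\qquad \gamma_k:=\tfrac32\sqrt{\mu_k}-\tfrac12\mu_k^{3/2}\langle u_i^*,w_j\rangle\ge\sqrt{\mu_k}, \tag{25}$$

where we used $\langle u_i^*,w_j\rangle\le\sigma(w_j)=1$.

*The class $\mathcal K_+$.* By (17), $0\le b_k/\gamma_k\lesssim1$. Multiply (25) by this number and use it in (15). We get the first inequality in (22) with

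$$z_k=(P_jx_k,\psi(x_k)),\qquad c_k=\Big(a_k+\frac{b_k\mu_k^{3/2}}{2\gamma_k}u_i^*,\ \frac{b_k}{\gamma_k}\Big).$$

The second holds with $K=O(1)$ by (14) and (20).

*The class $\mathcal K_0$.* Apply (25) both as written and with $k,l$ interchanged. This gives

$$|\Delta\ell_j|\lesssim\mu^{-1/2}(|\Delta\psi|+\|D\|).$$

By (12), (14), and (20), we may take $z_k=x_k$, $c_k=a_k$, and $K=O(\mu^{-1/2})$.

*The class $\mathcal K_-$.* The term $b_k\Delta\ell_j$ in (15) is nonpositive unless $\Delta\ell_j<0$. In that case put $A=\ell_j(x_k)$, $A'=\ell_j(x_l)<A$, $B=\ell_i(x_k)$, and $B'=\ell_i(x_l)$. Since $A'/B'<\mu$,

$$-\Delta\psi=\frac{A^{3/2}-A'^{3/2}}{\sqrt B}-A'^{3/2}\Big(\frac1{\sqrt{B'}}-\frac1{\sqrt B}\Big)\ge\sqrt{\mu_k}\,\big(A-A'-\mu|B-B'|\big).$$

By (24), $|B-B'|\lesssim A-A'+\|D\|$. For small $\mu$, estimates (17), (14), and (20) therefore give

$$b_k\Delta\ell_j\lesssim\sqrt{\mu_k}(A-A')\lesssim|\Delta\psi|+\mu\|D\|\lesssim V_l-V_k+\mu s_{k,l}+\tau_k .$$

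Thus (22) holds with $z_k=P_jx_k$, $c_k=a_k$, $K=O(1)$, and $\lambda_k=C(V_k+\mu s_{k_0,k})$.

**Step 6: Choice of parameters.** Apply (23) to the subsets of $\mathcal K_-$ and use (21). This gives

$$S(\mathcal K_-)\le O(\varepsilon)(1+S)+C'_\varepsilon\big(1+S(\mathcal K_+)+S(\mathcal K_0)+\sqrt\mu\,S\big).$$

Choose first $\varepsilon$ and then $\mu$ so small that

$$S(\mathcal K_-)\le S/2+C_1\big(1+S(\mathcal K_+)+S(\mathcal K_0)\big).$$

With $\mu$ now fixed, (23) shows that all the other slow indices together contribute at most $\varepsilon'S+C_{\varepsilon'}$, for any $\varepsilon'>0$. The fast indices contribute $O(1)$. Choosing $(1+C_1)\varepsilon'\le1/4$, we obtain $S\le3S/4+C_2$, with $C_2$ independent of $N$. If Step 3 does not apply, the same conclusion holds with the three classes taken to be empty. ∎

We can now prove the convergence theorem.

**Theorem 4.5.** *Let $F$ be uniformly smooth and round. Let $\Omega,\Omega_1,\dots,\Omega_m$ be nonempty closed convex sets, at least one of which is bounded. Every MM sequence has the following properties.*

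(i) *For each $i$, the projections $y_{k,i}$ converge to a point $\bar y_i\in\Omega_i$. Every subsequential limit of $\{x_k\}$ solves*

$$\text{minimize }\sum_{i=1}^m\sigma(x-\bar y_i)\ \text{ subject to } x\in\Omega. \tag{26}$$

(ii) *The sequence $\{x_k\}$ converges whenever (26) has a unique solution. This is the case if* (B) *holds, and also if $F=-F$ and $m$ is odd.*

(iii) *We have*

$$\sum_k\rho(x_k)\big(T(x_k)-T^*\big)<\infty .$$

*If $T(x_k)$ does not tend to $T^*$, then $\sum_k\rho(x_k)<\infty$ and $\{x_k\}$ converges to a point of a target set.*

*Proof.* (i) Let $\mathcal C$ be the set of limit points of $x(t)$ as $t\to\infty$. It is an intersection of nested nonempty compact connected sets, so it is nonempty and connected. Fix $i$.

If $z,z'\in\mathcal C$ and $\rho$ is positive at both points, choose $\Lambda$ such that $d_i<\Lambda\rho$ at both. Lemma 4.3 and Proposition 4.4 then give $\pi_i(z)=\pi_i(z')$.

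If $z\in\mathcal C$ and $\rho(z)=0$, choose times $t_\nu\to\infty$ with $x(t_\nu)\to z$ at which one fixed target $j$ is nearest. Then $z=\pi_j(z)=\lim_\nu\pi_j(x(t_\nu))$. By Lemma 4.3 with $\Lambda=1$ and Proposition 4.4, this limit depends only on $j$. Thus there are at most $m$ such points $z$.

It follows that $\pi_i(\mathcal C)$ is finite. Being connected, it is a singleton $\{\bar y_i\}$, and so $y_{k,i}\to\bar y_i$. Passing to the limit in the minimization step of (2) proves the second assertion.

(ii) The first assertion follows from (i) and boundedness. Suppose that (26) has two distinct solutions, and let $\mathcal L$ be the line through them. If some $\bar y_i\notin\mathcal L$, Proposition 2.2(i) shows that $\sigma(\cdot-\bar y_i)$ is strictly convex on $\mathcal L$, which is impossible. Hence $\mathcal L$ contains every $\bar y_i$, and (B) fails. If $F=-F$, the objective of (26) along $\mathcal L$ is a positive multiple of a function $\sum_i|t-t_i|$. For odd $m$ this function is not constant on any nontrivial interval, which is again a contradiction.

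(iii) Lemma 4.2 and Proposition 4.4 give $\sum_kr_kE_k<\infty$, and $\rho(x_k)\le r_k$. If $\inf E_k>0$, then $\sum_kr_k<\infty$. Since $\|p_k\|\lesssim r_k$, the sequence converges, and $\rho$ vanishes at its limit. ∎

**Corollary 4.6.** *In the setting of Theorem 4.5, suppose that* (A) *holds. Then $\sum_k(T(x_k)-T^*)<\infty$ and $T(x_k)-T^*=o(1/k)$. If* (B) *also holds, then $\{x_k\}$ converges to an optimal solution of (1).*

*Proof.* The function $\rho$ has a positive minimum on $\{x\in\Omega\mid T(x)\le T(x_0)\}$. Apply Theorem 4.5, and recall that a nonincreasing summable sequence is $o(1/k)$. ∎

## 5. Examples.

In each example, $F$ is the Euclidean unit disk and $\Omega=\mathbb R^2$.

*Example* 5.1. A convergent MM sequence can have infinite length. Let $\Omega_1=\mathbb R\times\{0\}$, and let $\Omega_2$ be the closed unit disk centered at $(0,1)$. Every point of $[y_{k,1},y_{k,2}]$ solves the subproblem in (2). Start at $x_0=(1,0)$, and take $x_{k+1}=y_{k,2}$ for even $k$ and $x_{k+1}=y_{k,1}$ for odd $k$. Then $x_{2k}=(t_k,0)$, where $t_{k+1}=t_k/\sqrt{1+t_k^2}$. Hence $t_k=(k+1)^{-1/2}$.

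Both projections tend to the origin, which is the unique solution of (26), and the iterates converge to it. However,

$$\|x_{2k+1}-x_{2k}\|=T(x_{2k})-T^*=\sqrt{1+t_k^2}-1\ge\frac1{3(k+1)} .$$

Thus $s_k$ cannot be replaced by $\|x_{k+1}-x_k\|$ in Proposition 4.4. The example also shows that the factor $\rho(x_k)$ cannot be removed from the series in Theorem 4.5(iii).

*Example* 5.2. Let the targets be two distinct singletons. Any sequence in the segment joining them is an MM sequence. The projections are constant, but the iterates need not converge. Some hypothesis is therefore necessary in Theorem 4.5(ii).

*Example* 5.3. A nonoptimal limit can occur. In [12, Example 4.12], the targets are the unit disks centered at $(-4,0)$, $(0,0)$, and $(4,0)$. The MM sequence starting at $(0,1)$ is constant, with value $2(\sqrt{17}-1)>6=T^*$. Here $\rho(x_k)=0$ for all $k$, in agreement with Theorem 4.5(iii). Since $m=3$, Theorem 4.5(ii) shows that the algorithm converges from every starting point for this problem, although (A) and (B) both fail.
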